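\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled,section]{algorithm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{nota}[teo]{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\la}{\lambda}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Approximating all $\Lambda$-admissible classes with a single subspace}
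\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a real positive semidefinite $n\times n$ matrix and let $h$ be a fixed target dimension. Each pair of eigen-gaps enclosing $\lambda_h(A)$ determines a class of $\Lambda$-admissible subspaces, in the sense of Arrieta Zuccalli and Massey. If the relative size $\gamma$ of these gaps is known, then $q$ block products with $A$ yield a subspace at distance $\exp(-2q\sqrt\gamma)$ from the class, up to a factor polynomial in $n$ and $q$. We ask how close one subspace can be to all the classes at once. We give a randomized block Krylov method that, in exact arithmetic and up to a polynomial factor, achieves $\exp(-cq\sqrt\gamma/(\log q)^{3/4})$ for all of them. The exponent is optimal up to the constant $c$ among all methods that use $q$ adaptive products with blocks of $r\ge h$ vectors, for large $q$ and $n\ge rq^5$. The logarithmic loss disappears for clusters whose lower gap is at least their spread. If the lower gap is measured from $\lambda_h(A)$ instead, then the optimal exponent is $(\pi+o(1))\,q\sqrt\gamma/\log q$.
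\end{abstract}

\section{Introduction}

Low-rank approximations of a positive semidefinite matrix $A$, with eigenvalues $\la_1\ge\dots\ge\la_n$, are often obtained by compressing $A$ to a subspace $\cT$ of a prescribed dimension $h$. When $\la_h$ belongs to a cluster, the dominant eigenspace $\cX_h$ is ill conditioned and is a poor target for $\cT$. Arrieta Zuccalli and Massey \cite{AM} replace it by the class of \emph{$\Lambda$-admissible subspaces}
\[
\{\cS:\ \dim\cS=h,\ \ \cX_j\subset\cS\subset\cX_k\},
\]
where $j<h<k$ are indices at which $A$ has eigen-gaps. They show that a subspace near this class gives good eigenvalue and low-rank approximations, up to an error governed by the spread $\la_{j+1}-\la_k$.

A matrix has many such classes, one for each pair $(j,k)$. A narrow cluster gives a stronger conclusion, while a wide one may have larger gaps and be easier to approach. Whoever runs the computation usually knows neither the indices nor the gaps, and has to return one subspace. This leads to our question.

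\begin{quote}
\emph{After $q$ block products with $A$, how close can a single $h$-dimensional subspace be to all the $\Lambda$-admissible classes of $A$ simultaneously?}
\end{quote}

Let $\gamma$ be the smaller of the relative gaps at $j$ and $k$. Subspace iteration with $h$ vectors serves all the classes at once, at the unaccelerated rate $e^{-q\gamma}$ \cite[Remark 4.5]{AM}. The accelerated rate $e^{-2q\sqrt\gamma}$ comes from Chebyshev polynomials \cite{Saad,DIKM,Massey}. In this way one finds that a block Krylov space \emph{contains} a subspace close to a given class \cite[Remark 4.6]{AM}, but the polynomial, and with it the subspace, changes with the class. The Krylov bounds of Wang and Townsend \cite{WT} also concern the best subspace for one prescribed target. The accelerated method of Allen-Zhu and Li \cite[Theorem 4.1]{AL} returns a subspace that is nearly orthogonal to the eigenvectors below a threshold, but the relative position of the threshold is part of the input. The Rayleigh--Ritz method needs no such input and has gap-independent guarantees for Rayleigh quotients \cite{MM}. However, the a posteriori bound for its distance to an admissible class can stall \cite[Remark 4.9]{AM}, and we show in Section \ref{sec example} that the distance itself can be of order $q^{-3/2}$ for a tight and well separated cluster.

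We look for the largest $\kappa$ such that one computed subspace lies within $e^{-\kappa q\sqrt\gamma}$ of every class, up to a factor polynomial in $n$ and $q$. Our main result is that, for fixed $h$,
\[
\kappa\asymp(\log q)^{-3/4}.
\]
More generally, suppose that we only care about the classes with $\la_k-\la_{k+1}\ge s\,(\la_h-\la_{k+1})$, where $0\le s\le 1/10$. Then
\begin{equation}\label{eq law}
\kappa\asymp s^{3/2}+(\log q)^{-3/4}.
\end{equation}
This rate is attained, for all $s$ at once and with high probability, by a block Krylov method with $h$ Gaussian starting vectors. No method that makes $q$ adaptive products with blocks of $r\ge h$ vectors does better, provided that $q$ is large and $n\ge rq^5$. Thus acceleration without knowledge of the cluster costs only a constant factor for well separated clusters, and an unbounded factor in general. We also treat the stronger requirement in which the lower gap is $\la_h-\la_{k+1}$ instead of $\la_k-\la_{k+1}$. There the answer is $\kappa=(\pi+o(1))/\log q$.

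The exponent $3/4$ has a simple explanation. A polynomial filter of degree $q$ resolves about $L=\log q$ dyadic scales below $\la_h$, and these scales share a budget of order one. A gap that fills a fraction $g$ of its scale uses $\kappa\sqrt g$ of the budget. It also gives back $g^2$, because the filter is allowed to be large inside the gap. The worst spectrum has $g\approx L^{-1/2}$ at every scale.

Several of our tools come from earlier work. Polynomials that peak at one point and decay quickly on a whole interval were characterized by Ivanov and Totik \cite{IT}; see also \cite{Totik}. Their criterion already shows that a logarithm is lost on an interval, and the construction of such polynomials by discretizing a potential is classical \cite{ST}. The effect of gaps at many scales on the growth of Green's functions was studied by Andrievskii \cite{An} and by Carleson and Totik \cite{CT}. Lanczos data have been used to locate gaps, for instance in \cite{BRS}. The reduction of adaptive methods to block Krylov methods is due to Chewi, de Dios Pont, Li, Lu and Narayanan \cite[Lemma 39]{CDLLN}, and was applied to low-rank approximation in \cite{BN}; we prove the version that we need. To our knowledge, the simultaneous approximation problem and the law \eqref{eq law} are new. All results assume exact arithmetic, and apart from $\pi$ we have not optimized constants.

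Section \ref{sec prelim} fixes notation and recalls the facts that we use. Section \ref{sec model} describes the computational model and our extraction procedure. The theorems are stated in Section \ref{sec main}. Section \ref{sec example} contains the example on Ritz vectors, and Section \ref{sec proofs} contains the proofs.

\section{Preliminaries}\label{sec prelim}

\subsection{General notation}

Matrices are real, $\|\cdot\|$ is the Euclidean or the spectral norm, and $P_\cS$ is the orthogonal projection onto $\cS$. We write $K_q(A,W)=\Ran[W\ AW\ \cdots\ A^qW]$ for the block Krylov space. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. The Chebyshev polynomial $T_m$ satisfies $|T_m|\le1$ on $[-1,1]$. On $[1,\infty)$ it is nondecreasing and $T_m(x)\ge\frac12(x+\sqrt{x^2-1})^m$. In particular,
\begin{equation}\label{eq cheb}
T_m\Big(\frac{1+\eta}{1-\eta}\Big)\ge\frac12\,e^{2m\sqrt\eta}\qquad\text{for } 0\le\eta<1 .
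\end{equation}

\subsection{Admissible classes and their gaps}

\begin{nota}\label{nota}
Let $A\in\R^{n\times n}$ be positive semidefinite, with eigenvalues $\la_1\ge\dots\ge\la_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Put $X_m=[x_1\cdots x_m]$, $\cX_m=\Ran X_m$, $\cX_0=\{0\}$ and $\la_0=\infty$. Fix $h\ge1$ with $\la_h>0$.

\smallskip\noindent 1. A pair $(j,k)$ is \emph{enveloping} if $0\le j<h<k<n$, $\la_j>\la_{j+1}$ and $\la_k>\la_{k+1}$. The distance from an $h$-dimensional subspace $\cT$ to the corresponding class is
\[
d_{j,k}(\cT)=\min\{\sin\theta_{\max}(\cS,\cT):\ \dim\cS=h,\ \cX_j\subset\cS\subset\cX_k\}.
\]
2. For an enveloping pair we set
\[
\gamma_{j,k}=\min\Big\{1-\frac{\la_{j+1}}{\la_j},\,1-\frac{\la_{k+1}}{\la_k}\Big\},\quad
\rho_{j,k}=\min\Big\{1-\frac{\la_{j+1}}{\la_j},\,1-\frac{\la_{k+1}}{\la_h}\Big\},\quad
s_k=\frac{\la_k-\la_{k+1}}{\la_h-\la_{k+1}}.
\]
\end{nota}

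We have $\gamma_{j,k}\le\rho_{j,k}$ and $0<s_k\le1$. If the gap $\la_k-\la_{k+1}$ is at least the spread $\la_{j+1}-\la_k$, then $s_k\ge1/2$. By \cite[Theorem 4.2 and Remark 4.3]{AM},
\begin{equation}\label{eq AM}
\|(I-P_{\cX_k})P_\cT\|\le d_{j,k}(\cT)\le\|(I-P_\cT)P_{\cX_j}\|+\|(I-P_{\cX_k})P_\cT\| .
\end{equation}
The upper bound is stated there when the last term is less than $1$, and is trivial otherwise.

\subsection{Some facts from potential theory}

We parametrize $[0,1]$ by $\zeta(t)=\cos^2(t/2)$, $0\le t\le\pi$. If $p$ is a polynomial, then $p\circ\zeta$ is an even trigonometric polynomial of the same degree. For a smooth $2\pi$-periodic function $f$ let
\[
\cN f(t)=\frac1\pi\int_0^\infty\frac{f(t+\tau)+f(t-\tau)-2f(t)}{\tau^2}\,d\tau .
\]
This operator maps $\cos mt$ to $-m\cos mt$. Splitting the integral at any $\delta>0$ gives
\begin{equation}\label{eq N}
\|\cN f\|_\infty\le\delta\,\|f''\|_\infty+2\,\delta^{-1}\|f\|_\infty .
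\end{equation}
Let $\Phi\ne0$ be a trigonometric polynomial of degree at most $q$, and let $u=q^{-1}\log|\Phi|$. Then $u$ is subharmonic in $\mathbb C$, and it satisfies the Poisson inequality \cite[Chapter III]{Koosis}
\begin{equation}\label{eq poisson}
u(z)\le|\im z|\Big(1+\frac1\pi\int_\R\frac{u(\tau)}{|z-\tau|^2}\,d\tau\Big),\qquad z\notin\R .
\end{equation}
Moreover, for $a,R>0$,
\begin{equation}\label{eq harnack}
u(z)\le-a|\im z|\ \text{ for all nonreal $z$ with }|z|=2R\quad\Longrightarrow\quad u\le-aR/3\ \text{ on }[-R,R].
\end{equation}
Indeed, the normalized Poisson kernel of the disc of radius $2R$ is at least $1/3$ at the points of $[-R,R]$, and the mean of $|\im z|$ on the circle exceeds $R$.

\section{Introducing filtered extraction}\label{sec model}

\begin{fed}
A \emph{method of depth $q$ and block size $r$} accesses $A$ only through products $AZ_1,\dots,AZ_q$ with $Z_t\in\R^{n\times r}$, and returns an $h$-dimensional subspace $\cT\subset\R^n$. Each $Z_t$, and also $\cT$, is an arbitrary measurable function of a random seed and of the products computed before it.
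\end{fed}

Our upper bounds come from the following method of depth $q$ and block size $h$. It uses Ritz values to position the filters, but it does not use Ritz vectors.

\begin{algorithm}
\caption{(Filtered extraction)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, a matrix $W\in\R^{n\times h}$ with orthonormal columns, and a depth $q\ge4$.
\STATE Compute $AW,\dots,A^qW$ and the $h$ largest Ritz values $\mu_1\ge\dots\ge\mu_h$ of $A$ on $K_{q-1}(A,W)$.
\FOR{$i=1,\dots,h$}
\STATE Choose a polynomial $\phi_i$ of degree at most $q$ with $\phi_i\ge1$ on $[\mu_i,\infty)$.
\STATE Among the vectors $\phi_i(A)Wz$ with $\|z\|=1$ that are orthogonal to $v_1,\dots,v_{i-1}$, take a longest one, and normalize it to obtain $v_i$.
\ENDFOR
\STATE {\bf Return} $\cT=\operatorname{span}\{v_1,\dots,v_h\}$.
\end{algorithmic}
\end{algorithm}

Let $w$ be the first column of $W$ and let $0<\sigma\le1$. We consider two conditions on the starting block:
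\[
\text{(G1)}\quad\sigma_{\min}(X_h^TW)\ge\sigma,\qquad\qquad
\text{(G2)}\quad|x_a^Tw|\ge\sigma\quad\text{for }1\le a\le n .
\]

\begin{rem}[Gaussian starting blocks]\label{rem gauss}
Let $W$ be obtained by Gram--Schmidt orthonormalization of a standard Gaussian matrix $\Omega$. Then (G1) and (G2) hold with $\sigma=n^{-2}$, with probability at least $1-Cn^{-1/2}$. For (G2), use $\mathbb P(|x_a^Tw|<\sigma)\le C\sigma\sqrt n$ and a union bound. For (G1), combine $\sigma_{\min}(X_h^TW)\ge\sigma_{\min}(X_h^T\Omega)/\|\Omega\|$ with the bounds $\mathbb P(\sigma_{\min}(X_h^T\Omega)\le t)\le2.35\,t\sqrt h$ from \cite{SST} and $\mathbb P(\|\Omega\|>3\sqrt n)\le e^{-n/2}$ from \cite{DS}.
\end{rem}

\begin{rem}[One class with a known gap]\label{rem known}
Suppose that (G1) holds and that we are given a number $0<\rho\le\rho_{j,k}$, for instance $\rho=\gamma_{j,k}$. With Chebyshev filters tuned to $\rho$, Algorithm \ref{alg} gives
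\begin{equation}\label{eq known}
d_{j,k}(\cT)\le16\sqrt h\;q^2\sigma^{-3}\,e^{-2q\sqrt\rho}.
\end{equation}
This is the usual Chebyshev estimate, which we verify in Section \ref{sec extraction}. It is the benchmark for the results below.
\end{rem}

\section{Main results}\label{sec main}

We use Notation \ref{nota} throughout. Section \ref{sec main1} deals with the eigen-gaps $\gamma_{j,k}$, and Section \ref{sec main2} with the larger gaps $\rho_{j,k}$.

\subsection{The optimal simultaneous rate}\label{sec main1}

\begin{teo}\label{teo upper}
There are absolute constants $c,C>0$ with the following property. Assume {\rm(G1)} and {\rm(G2)}, and let $q\ge4$. The filters in Algorithm \ref{alg} can be chosen, using only $\sigma$ and $W,AW,\dots,A^qW$, so that for every enveloping pair $(j,k)$
\[
d_{j,k}(\cT)\le\frac{C\sqrt h\,q^{h+3}}{\sigma}\,
\exp\Big(-c\,q\sqrt{\gamma_{j,k}}\,\big[(s_k/h)^{3/2}+(\log q)^{-3/4}\big]\Big).
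\]
\end{teo}
\begin{proof}See Section \ref{sec proof upper}.\end{proof}

For fixed $h$, both terms in the bracket have the best possible order.

\begin{teo}\label{teo lower}
There are absolute constants $C_0,q_0$ with the following property. Let $q\ge q_0$, $r\ge h$, $n\ge rq^5$ and $0\le s\le1/10$. For every method of depth $q$ and block size $r$ there is a positive semidefinite $A\in\R^{n\times n}$ such that, with probability at least $1-e^{-q}$, some enveloping pair $(0,k)$ with $s_k\ge s$ satisfies
\[
d_{0,k}(\cT)>q^{\log q}\exp\Big(-C_0\,q\sqrt{\gamma_{0,k}}\,\big[s^{3/2}+(\log q)^{-3/4}\big]\Big).
\]
\end{teo}
\begin{proof}See Section \ref{sec proof lower}.\end{proof}

\begin{rem}
For fixed $h$ and a Gaussian starting block, the prefactor in Theorem \ref{teo upper} is polynomial in $n$ and $q$. For $n=rq^5$ and $r$ polynomial in $q$, the prefactor in Theorem \ref{teo lower} eventually exceeds every such polynomial. This is the precise meaning of \eqref{eq law}. In particular, there is no constant $\kappa>0$ for which the rate $e^{-\kappa q\sqrt{\gamma_{j,k}}}$ can be guaranteed for all classes simultaneously, although \eqref{eq known} gives $\kappa=2$ for each class separately. We do not claim that the dependence on $h$ in Theorem \ref{teo upper} is optimal.
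\end{rem}

\subsection{Gaps measured from the target eigenvalue}\label{sec main2}

The quantity $\rho_{j,k}$ can be large even when the spectrum below $\la_h$ has no visible gap. For this quantity a filter of fixed shape is optimal, and we can identify the constant.

\begin{teo}\label{teo upper2}
For each $q\ge4$ there is a polynomial $p$, depending only on $q$, with the following property. Under {\rm(G1)}, Algorithm \ref{alg} with $\phi_i(x)=p(x/\mu_i)$ satisfies, for every enveloping pair $(j,k)$,
\[
d_{j,k}(\cT)\le\frac{C\sqrt h\,q^3}{\sigma^2}\,\exp\Big(-\frac{\pi\,q\sqrt{\rho_{j,k}}}{2+\log q}\Big).
\]
\end{teo}
\begin{proof}See Section \ref{sec proof upper2}.\end{proof}

\begin{teo}\label{teo lower2}
Let $0<\varepsilon\le1$, $q\ge q_0(\varepsilon)$, $r\ge h$ and $n\ge rq^5$. For every method of depth $q$ and block size $r$ there is a positive semidefinite $A\in\R^{n\times n}$ such that, with probability at least $1-e^{-q}$, some enveloping pair $(0,k)$ satisfies
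\[
d_{0,k}(\cT)>q^{\log q}\exp\Big(-\frac{(\pi+\varepsilon)\,q\sqrt{\rho_{0,k}}}{\log q}\Big).
\]
\end{teo}
\begin{proof}See Section \ref{sec proof lower}.\end{proof}

\section{An explicit example}\label{sec example}

We show that Algorithm \ref{alg} cannot be replaced by the Rayleigh--Ritz method in Theorem \ref{teo upper2}.

Fix $0<\delta\le1/4$ and put $\alpha=1-\delta$. Let $J_m$ be the symmetric tridiagonal matrix of order $2m+1$ with zero diagonal and off-diagonal entries $\alpha,\delta,\dots,\alpha,\delta$. On the even coordinates, $J_m^2$ is a tridiagonal Toeplitz matrix with entries $\alpha^2+\delta^2$ and $\alpha\delta$. Hence the eigenvalues of $J_m$ are $0$ and
\[
\pm\Big(\alpha^2+\delta^2+2\alpha\delta\cos\frac{a\pi}{m+1}\Big)^{1/2},\qquad1\le a\le m,
\]
and the even entries of its top unit eigenvector are $(m+1)^{-1/2}\sin\frac{a\pi}{m+1}$. By the eigenvalue equation, the first entry of this vector is at least $2\alpha(m+1)^{-3/2}$ and the last is at least $2\delta(m+1)^{-3/2}$.

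Take $m\ge3$, $n=2m+1$, $A=(I+J_m)/2$, $h=1$, $W=e_1$ and $q=2m-2$. The matrix $A$ has $m$ eigenvalues in $(1-\delta,1)$, and the others lie in $[0,1/2]$. Thus $\gamma_{0,m}\ge1/3$, and (G1) holds with $\sigma=n^{-3/2}$.

The compression of $J_m$ to $K_q(A,e_1)$ is $J_{m-1}$. Its top eigenpair $(\theta,y)$, with $y$ extended by zeros, satisfies $(J_m-\theta I)y=\alpha y_{2m-1}e_{2m}$. A diagonal matrix of signs conjugates $J_m$ to $-J_m$, so $\|(I-P_{\cX_m})e_{2m}\|^2\ge1/2$. Since $\|J_m-\theta I\|\le2$, the Ritz vector $y$ satisfies
\[
d_{0,m}(\operatorname{span}\{y\})\ge\|(I-P_{\cX_m})y\|\ge\frac{\alpha\,y_{2m-1}}{2\sqrt2}\ge\frac{\delta}{2\,q^{3/2}} .
\]
From the same Krylov space, Theorem \ref{teo upper2} extracts a line at distance at most $Cq^6e^{-q/(2+\log q)}$ from the class.

\section{Several proofs}\label{sec proofs}

\subsection{Analysis of the extraction}\label{sec extraction}

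For the vectors produced by Algorithm \ref{alg} we write
\[
\epsilon(i,m)=\|(I-P_{\cX_m})v_i\|,\qquad\text{and we set}\qquad\eta=q^{-2}\log^2(2q/\sigma).
\]

\begin{lem}\label{lem extraction}
Assume {\rm(G1)}, and let $1\le i\le h$. Then:
\begin{enumerate}
\item $0<\mu_i\le\la_i$ and $\mu_i\ge(1-\eta)\la_i$. Consequently, if $\eta<\rho\le1$ and $0\le x\le(1-\rho)\la_i$, then $1-x/\mu_i\ge\rho-\eta$.
\item The vector $v_i$ is well defined, and $\epsilon(i,m)\le\sigma^{-1}\max_{a>m}|\phi_i(\la_a)|$ for $m<n$.
\item For every enveloping pair, $d_{j,k}(\cT)\le\sqrt h\,\big(\max_{i\le j}\epsilon(i,j)+\max_{i\le h}\epsilon(i,k)\big)$, where an empty maximum is $0$.
\end{enumerate}
\end{lem}

\begin{proof}
By (G1), the $i$ singular values of $X_i^TW$ are at least $\sigma$. So there is an $i$-dimensional subspace $\cZ_i\subset\R^h$ on which $\|X_i^TWz\|\ge\sigma\|z\|$.

1. Interlacing gives $\mu_i\le\la_i$, and the min-max principle applied to $W\cZ_i$ gives $\mu_i\ge\sigma^2\la_i>0$. We may assume that $\eta<1$. Let $b=(1-\eta)\la_i$ and $\psi(x)=T_{q-1}(2x/b-1)$. Then $|\psi|\le1$ on $[0,b]$, and \eqref{eq cheb} gives $\psi\ge\frac12e^{q\sqrt\eta}=q/\sigma$ on $[\la_i,\infty)$. For a unit vector $z\in\cZ_i$, the vector $y=\psi(A)Wz$ is therefore nonzero, and
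\[
y^T(A-bI)y\ge\eta\la_iq^2-b\ge0,
\]
because $\eta q^2\ge1$. The min-max principle gives $\mu_i\ge b$. The last assertion follows from $1-\frac{1-\rho}{1-\eta}\ge\rho-\eta$.

2. Since $\phi_i(\la_a)\ge1$ for $a\le i$, we have $\|\phi_i(A)Wz\|\ge\sigma\|z\|$ on $\cZ_i$. This subspace contains a unit vector that satisfies the $i-1$ linear constraints of the algorithm. So the chosen vector has length at least $\sigma$ before normalization, while its component in $\cX_m^\perp$ has length at most $\max_{a>m}|\phi_i(\la_a)|$.

3. Let $\cT_j=\operatorname{span}\{v_1,\dots,v_j\}$. As $\dim\cT_j=\dim\cX_j$,
\[
\|(I-P_\cT)P_{\cX_j}\|\le\|(I-P_{\cT_j})P_{\cX_j}\|=\|(I-P_{\cX_j})P_{\cT_j}\| .
\]
Now use \eqref{eq AM}, and bound each spectral norm by the Frobenius norm.
\end{proof}

\begin{proof}[Proof of \eqref{eq known}]
We have $e^{2q\sqrt\eta}=4q^2/\sigma^2$, so the claim is trivial if $\rho\le\eta$. Otherwise put $\rho'=\rho-\eta$, and let $\phi_i$ be $T_q\big(\frac{2x}{(1-\rho')\mu_i}-1\big)$ divided by its value at $\mu_i$. By \eqref{eq cheb} and Lemma \ref{lem extraction}, every term in item 3 is at most $2\sigma^{-1}e^{-2q\sqrt{\rho'}}$. Finally, $\sqrt{\rho'}\ge\sqrt\rho-\sqrt\eta$.
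\end{proof}

\subsection{Proof of Theorem \ref{teo upper2}}\label{sec proof upper2}

The next lemma is a quantitative form of the classical discretization of logarithmic potentials \cite{ST}.

\begin{lem}\label{lem poly}
Let $f$ be smooth, even and $2\pi$-periodic, with $f(0)=0$ and $-1\le\cN f\le M$. For every $q\ge1$ there is a polynomial $p$ of degree $q$ such that $p\ge1$ on $[1,\infty)$ and
\[
|p(\zeta(t))|\le\big(3(M+1)q\big)^3e^{qf(t)}\qquad\text{for }t\in\R .
\]
\end{lem}

\begin{proof}
Let $\nu$ be the image of the probability measure $\frac1{2\pi}(1+\cN f(\tau))\,d\tau$ on $[-\pi,\pi]$ under the map $\tau\mapsto\xi=\sin^2(\tau/2)$. Put $y=\sin^2(t/2)$, so that $|y-\xi|=|\sin\frac{t-\tau}2\,\sin\frac{t+\tau}2|$. The expansion $\log|2\sin(t/2)|=-\sum_{m\ge1}m^{-1}\cos mt$ shows that $\int\log|y-\xi|\,d\nu(\xi)-f(t)$ does not depend on $t$. Subtracting its value at $t=0$, we get
\[
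\int F\,d\nu=f(t),\qquad\text{where }F(\xi)=\log|1-y/\xi| .
\]
By the Cauchy--Schwarz inequality,
\[
\int|y-\xi|^{-1/3}d\nu(\xi)\le\frac{M+1}\pi\int_0^\pi\big(\sin(\tau/2)\big)^{-2/3}d\tau\le3(M+1).
\]
Choose $0=\xi_0<\xi_1<\dots<\xi_q=1$ so that each $I_m=[\xi_{m-1},\xi_m]$ has $\nu$-measure $1/q$, and set
\[
p(x)=\prod_{m=1}^q\Big(1-\frac{1-x}{\xi_m}\Big).
\]
Then $p\ge1$ on $[1,\infty)$ and $\log|p(\zeta(t))|=\sum_mF(\xi_m)$.

Let $y\in I_a$. The function $F$ is nonincreasing to the left of $y$ and nondecreasing to its right. Hence $F(\xi_m)\le q\int_{I_m}F\,d\nu$ for $m<a$, and $F(\xi_m)\le q\int_{I_{m+1}}F\,d\nu$ for $a\le m<q$. Also $F(\xi_q)\le0$. Therefore
\[
\log|p(\zeta(t))|-qf(t)\le-q\int_{I_a}F\,d\nu\le3q\int_{I_a}\log|y-\xi|^{-1/3}\,d\nu\le3\log\big(3(M+1)q\big),
\]
where the last step is Jensen's inequality for the probability measure $q\,\nu|_{I_a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo upper2}]
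Let $\psi$ be the sum of the first $q$ terms of the series
\[
|\sin(t/2)|=\frac4\pi\sum_{m\ge1}\frac{1-\cos mt}{4m^2-1}.
\]
Then $\psi(0)=0$, $\psi(t)\ge|\sin(t/2)|-1/q$, and
\[
|\cN\psi|\le\frac1\pi\sum_{m\le q}\frac{4m}{4m^2-1}\le\frac{2+\log q}\pi .
\]
Put $\kappa=\pi/(2+\log q)\le1$. Lemma \ref{lem poly}, applied to $f=-\kappa\psi$, gives a polynomial with
\[
|p(x)|\le e\,(6q)^3\exp\big(-\kappa q\sqrt{1-x}\big)\qquad\text{for }0\le x\le1 .
\]
Let $(i,m)$ be one of the pairs in item 3 of Lemma \ref{lem extraction}, and write $\rho=\rho_{j,k}$. Then $\la_{m+1}\le(1-\rho)\la_i$. Items 1 and 2 give
\[
\epsilon(i,m)\le e\,(6q)^3\sigma^{-1}\exp\big(-\kappa q(\sqrt\rho-\sqrt\eta)\big)
\]
when $\rho>\eta$, and this bound is trivial when $\rho\le\eta$. Since $e^{\kappa q\sqrt\eta}=(2q/\sigma)^\kappa\le e^\pi/\sigma$, the theorem follows from item 3.
\end{proof}

\subsection{Proof of Theorem \ref{teo upper}}\label{sec proof upper}

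We first construct the filters. Consider the square root of the Christoffel function,
\[
\chi(x)=\min\{\|\psi(A)w\|:\ \deg\psi\le q,\ \psi(x)=1\},
\]
which is determined by $w,Aw,\dots,A^qw$. By (G2), $\chi(\la_a)\ge\sigma$ for every $a$. So the open set $\{\chi<\sigma\}$ contains no eigenvalue.

Fix $i\le h$. Let $L=\lceil\log_2q\rceil$, and put $t_\ell=\pi2^{-\ell}$ for $1\le\ell\le L$. Let $G_\ell$ be a longest open subinterval of $[t_\ell,2t_\ell]$ on which $\chi(\mu_i\zeta(t))<\sigma$; it may be empty. Set $g_\ell=|G_\ell|/t_\ell$. Finally, let $\omega_1=1$ and $\omega_\ell=1/L$ for $\ell\ge2$, so that $\sum_\ell\omega_\ell\le2$.

\begin{lem}\label{lem filter}
There is a polynomial $\phi_i$ of degree $q$, determined by $\mu_i$ and the intervals $G_\ell$, such that $\phi_i\ge1$ on $[\mu_i,\infty)$ and
\[
|\phi_i(\la)|\le Cq^4\exp\big(-c\,q\,(g_\ell^2+\omega_\ell)\,t_\ell\big)
\]
for $1\le\ell\le L$ and every eigenvalue $\la\le\mu_i\zeta(t_\ell)$ of $A$.
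\end{lem}

\begin{proof}
Fix smooth functions $B,S:\R\to[0,1]$ such that $B$ has compact support in $(0,1)$ and integral $1/2$, while $S$ is even, $S(0)=0$ and $S=1$ on $[1,\infty)$. Define smooth, even, $2\pi$-periodic functions by
\[
B_\ell(t)=|G_\ell|\,B\Big(\frac{t-\inf G_\ell}{|G_\ell|}\Big),\qquad S_\ell(t)=t_\ell\,S(t/t_\ell)\qquad(0\le t\le\pi),
\]
with $B_\ell=0$ if $G_\ell$ is empty. By \eqref{eq N}, with $\delta=|G_\ell|$ and $\delta=t_\ell$ respectively, there is an absolute constant $C_1\ge1$ such that $|\cN B_\ell|\le C_1$ and $|\cN S_\ell|\le C_1$.

On $[t_\ell,\pi]$ the function $S_\ell$ attains its maximum, so $\cN S_\ell\le0$ there. On $[0,\pi]\setminus G_\ell$ the function $B_\ell$ vanishes, so $\cN B_\ell\ge0$ there. For $0\le t\le t_\ell$ we have the stronger bound
\[
\cN B_\ell(t)\ge\frac1\pi\int_{G_\ell}\frac{B_\ell(\tau)}{(\tau-t)^2}\,d\tau\ge\frac{|G_\ell|^2/2}{4\pi t_\ell^2}=\frac{g_\ell^2}{8\pi}.
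\]
It follows that $\cN\big(B_\ell-\frac{g_\ell^2}{8\pi C_1}S_\ell\big)$ is nonnegative on $[0,\pi]\setminus G_\ell$ and is at least $-C_1$ on $G_\ell$. Now let
\[
f=\frac1{2C_1}\sum_{\ell=1}^L\Big(B_\ell-\frac{g_\ell^2+\omega_\ell}{8\pi C_1}\,S_\ell\Big).
\]
The intervals $G_\ell$ are disjoint, so $\cN f\ge-\frac1{2C_1}\big(C_1+\frac2{8\pi}\big)\ge-1$. Bounding each term separately gives $\cN f\le L$. Also $f(0)=0$. Take $p$ from Lemma \ref{lem poly}, and put $\phi_i(x)=p(x/\mu_i)$.

If $\la=\mu_i\zeta(t)$ is an eigenvalue and $t_\ell\le t\le\pi$, then $t$ lies in none of the intervals $G_1,\dots,G_L$. Hence $f(t)\le-(g_\ell^2+\omega_\ell)t_\ell/(16\pi C_1^2)$. Since $(3(L+1)q)^3\le Cq^4$, the lemma follows.
\end{proof}

We run Algorithm \ref{alg} with these filters. The main point in the next proposition is that $\chi$ detects every gap that is large enough to matter.

\begin{pro}\label{pro vector}
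Let $i\le m<n$ with $\la_m>\la_{m+1}$, and put
\[
\rho=1-\frac{\la_{m+1}}{\la_i},\qquad s=\frac{\la_m-\la_{m+1}}{\la_i-\la_{m+1}},\qquad Q=\frac{Cq^{h+3}}\sigma .
\]
For suitable absolute constants $c$ and $C\ge1$:
\begin{enumerate}
\item $\epsilon(i,m)\le Q\,e^{-cq}$ if $\rho\ge3/4$;
\item $\epsilon(i,m)\le Q\exp(-cq\sqrt\rho/L)$;
\item $\epsilon(i,m)\le Q\exp(-cq\sqrt\rho\,s^2)$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $\beta=\log(q^h/\sigma)$. Then $\beta\ge h$ and $q\sqrt\eta\le2\beta$. We always have $\epsilon(i,m)\le1\le Qe^{-\beta}$, which proves all three claims if $q\sqrt\rho\le256\beta$. So we assume that $q\sqrt\rho>256\beta$. Then $\eta\le\rho/4$, $\sqrt\rho\ge\pi/q\ge t_L$ and $q\ge2h$.

By item 1 of Lemma \ref{lem extraction}, every $x$ with $\rho/2\le1-x/\la_i\le\rho$ satisfies $\rho/4\le1-x/\mu_i\le\rho$. Such a point can therefore be written as
\begin{equation}\label{eq range}
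x=\mu_i\zeta(t)\qquad\text{with}\qquad\sqrt\rho\le t\le\pi\sqrt\rho .
\end{equation}
In particular $\la_{m+1}=\mu_i\zeta(b)$ with $b$ in this range. By Lemmas \ref{lem extraction} and \ref{lem filter},
\begin{equation}\label{eq key}
\epsilon(i,m)\le Q\exp\big(-cq\,(g_\ell^2+\omega_\ell)\,t_\ell\big)\qquad\text{whenever }t_\ell\le b .
\end{equation}
If $\rho\ge3/4$, then $\sin^2(b/2)\ge\rho-\eta>1/2$, so $b\ge t_1$ and item 1 follows with $\ell=1$. Item 2 follows by choosing $\ell$ with $t_\ell\le b\le2t_\ell$.

For item 3 we may assume, as above, that $qs\sqrt\rho>256\beta$. Put $\delta=s\sqrt\rho/8$, so that $q\delta>32\beta$, and let
\[
J=\{x:\ \rho(1-s/2)\le1-x/\la_i\le\rho(1-s/4)\}.
\]
We claim that $\chi<\sigma$ on $J$. In the variable $y=\sqrt{1-x/\la_i}$, the eigenvalues $\la_i,\dots,\la_n$ lie in $[0,1]$ and avoid the interval $(\sqrt{\rho(1-s)},\sqrt\rho)$. If $x_0\in J$ corresponds to $y_0$, they are all at distance at least $\delta$ from $y_0$. Let
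\[
V(y)=T_{q-h}\Big(1+\frac{\delta^2-y^2}2\Big),\qquad
\psi(x)=\big(V(y-y_0)+V(y+y_0)\big)\prod_{a<i}\Big(1-\frac x{\la_a}\Big).
\]
The first factor of $\psi$ is even in $y$, so $\psi$ is a polynomial in $x$ of degree at most $q$. Since $|V(y)|\le1$ for $\delta\le|y|\le2$, we have $|\psi|\le2$ at $\la_i,\dots,\la_n$, and $\psi$ vanishes at the remaining eigenvalues. Thus $\|\psi(A)w\|\le2$. On the other hand, $V(2y_0)\ge-1$ and
\[
V(0)\ge\tfrac12(1+\delta)^{q/2}\ge\tfrac12e^{q\delta/4}\ge\tfrac12e^{8\beta}.
\]
Each factor $1-x_0/\la_a$ with $a<i$ is at least $\rho/2\ge q^{-2}$. As $e^\beta=q^h/\sigma\ge4$, we obtain $\psi(x_0)\ge(\frac12e^{8\beta}-1)\,q^{-2h}>2/\sigma$. This proves the claim.

By \eqref{eq range}, $J=\mu_i\zeta(J')$ for an interval $J'\subset[\sqrt\rho,b]$. We have $|J|/\mu_i\ge\rho s/4$ and $|\zeta'|\le2\sqrt\rho$ on $J'$, so $|J'|\ge\delta$. Since $b\le\pi\sqrt\rho$, three of the intervals $[t_\ell,2t_\ell]$ suffice to cover $J'$. For one of them we have $t_\ell\le b$ and $|G_\ell|\ge\delta/3$. For this $\ell$,
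\[
g_\ell^2\,t_\ell=\frac{|G_\ell|^2}{t_\ell}\ge\frac{s^2\sqrt\rho}{576\,\pi},
\]
and item 3 follows from \eqref{eq key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo upper}]
By item 3 of Lemma \ref{lem extraction}, it is enough to bound $\epsilon(i,m)$ when $m=j$ and $i\le j$, and when $m=k$ and $i\le h$. Let $\rho=1-\la_{m+1}/\la_i$. If $\rho\ge3/4$, then item 1 of Proposition \ref{pro vector} suffices. So assume that $\rho<3/4$, which gives $\la_i\le4\la_m$.

Let $\Delta=\la_{m'}-\la_{m'+1}$ be the largest of the gaps with $i\le m'\le m$, and put $\bar s=\Delta/(\la_i-\la_{m+1})$. If $m=j$, then $\la_i-\la_{m+1}\le h\Delta$. If $m=k$, then $\la_i-\la_{m+1}\le(h-1)\Delta+\Delta/s_k$. In both cases
\[
\bar s\ge s_k/h\qquad\text{and}\qquad\rho\,\bar s=\Delta/\la_i\ge\gamma_{j,k}/4 .
\]
The parameters $\rho',s'$ of the pair $(i,m')$ satisfy $\rho'\le\rho$ and $\rho's'=\rho\bar s$, so $\sqrt{\rho'}\,s'^2\ge\sqrt\rho\,\bar s^2$. Also $\epsilon(i,m)\le\epsilon(i,m')$. Applying item 2 to $(i,m)$ and item 3 to $(i,m')$, we get
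\[
\epsilon(i,m)\le Q\exp\big(-cq\sqrt\rho\,\max\{\bar s^2,L^{-1}\}\big).
\]
Since $\max\{\bar s^2,L^{-1}\}\ge(\bar s^2)^{1/4}L^{-3/4}$,
\[
\sqrt\rho\,\max\{\bar s^2,L^{-1}\}\ge\sqrt{\rho\bar s}\,\max\{\bar s^{3/2},L^{-3/4}\}\ge\tfrac14\sqrt{\gamma_{j,k}}\,\big[(s_k/h)^{3/2}+L^{-3/4}\big].
\]
As $L\le3\log q$, this proves the theorem.
\end{proof}

\subsection{Proofs of Theorems \ref{teo lower} and \ref{teo lower2}}\label{sec proof lower}

We first turn the output of an arbitrary method into a scalar polynomial. The second step of the proof follows the idea of \cite[Lemma 39]{CDLLN}.

\begin{lem}\label{lem reduction}
Let $q$ exceed a suitable absolute constant, and let $r\ge h$ and $n\ge rq^5$. Let $E\subset[0,\pi]$ be a union of at most $q$ nondegenerate closed intervals $E_a$, with $0\in E$. Given a method of depth $q$ and block size $r$, there is a symmetric $A\in\R^{n\times n}$ with the following properties.
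\begin{enumerate}
\item The spectrum of $A$ lies in $\zeta(E)$ and contains the endpoints of every $\zeta(E_a)$. Every eigenvalue has multiplicity larger than $h$.
\item With probability at least $1-e^{-q}$, there is an even trigonometric polynomial $\Phi$ of degree at most $q$ such that $q^{-2}\le\max_E|\Phi|\le1$, and $|\Phi|\le d_{0,k}(\cT)$ on $E_a$ whenever $(0,k)$ is enveloping and $\zeta(E_a)\subset[0,\la_{k+1}]$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The spectrum.} Let $\Sigma$ consist of $2q^2+1$ equally spaced points of each $\zeta(E_a)$, including the endpoints. Markov's inequality states that $\max_I|p'|\le2q^2|I|^{-1}\max_I|p|$ for an interval $I$ and a polynomial $p$ of degree at most $q$. It gives
\begin{equation}\label{eq markov}
\max_{\zeta(E_a)}|p|\le2\max_{\Sigma\cap\zeta(E_a)}|p| .
\end{equation}
We have $|\Sigma|\le3q^3$, so $N=\lfloor n/|\Sigma|\rfloor\ge rq^2/4$. Let $D$ be a diagonal matrix of order $n$ with spectrum $\Sigma$ and all multiplicities equal to $N$ or $N+1$. Let $A=UDU^T$, where $U$ is a Haar distributed orthogonal matrix. We prove item 2 for this random matrix and each fixed seed. Fubini's theorem then provides a fixed matrix that works for a random seed.

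\emph{Reduction to a Krylov space.} We use the following consequence of the invariance of Haar measure. Suppose that successive, adaptively chosen evaluations of $U$ and $U^T$ have revealed exactly the restriction of $U^T$ to a subspace $\cM$. Then, conditionally on this information, $U^T|_{\cM^\perp}$ is a uniformly distributed isometry onto $(U^T\cM)^\perp$.

Let $Z_{q+1}\in\R^{n\times r}$ have range $\cT$, and let $\cM_0=\cV_0=\{0\}$. Suppose that $U^T$ has been revealed on a subspace $\cM_{t-1}$ containing the columns of $Z_a$ and $AZ_a$ for all $a<t$. This information determines those products, and hence $Z_t$. Choose an $r$-dimensional subspace $\cZ\perp\cM_{t-1}$ such that $\Ran Z_t\subset\cV_t:=\cM_{t-1}\oplus\cZ$. Reveal $U^T$ on $\cZ$, and then $U$ on $DU^T\cV_t$. Now $U^T$ is revealed on $\cM_t:=\cV_t+A\cV_t$. All these spaces lie in a Krylov space of depth $q+1$ generated by at most $r(q+1)$ vectors, so there is always room to choose $\cZ$.

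Conditionally on the past, $U^T\cV_t$ is the sum of $U^T\cV_{t-1}+DU^T\cV_{t-1}$ and a uniformly distributed $r$-dimensional subspace of its orthogonal complement. Hence $(U^T\cV_t)_{t\le q+1}$ has the same law as the sequence
\[
\cV'_0=\{0\},\qquad\cV'_t=\cV'_{t-1}+D\cV'_{t-1}+\Ran\Omega_t,
\]
where the $\Omega_t\in\R^{n\times r}$ are independent standard Gaussian matrices. Note that $\cT\subset\cV_{q+1}$, and that $\cV'_{q+1}\subset K_q(D,\Omega)$ with $\Omega=[\Omega_1\cdots\Omega_{q+1}]$.

\emph{Reduction to a scalar polynomial.} For $\xi\in\Sigma$, let $\Omega^{(\xi)}$ consist of the rows of $\Omega$ that correspond to the eigenvalue $\xi$ of $D$, and use the same notation for vectors. The singular values of an $N'\times R$ standard Gaussian matrix, $N'\ge R$, lie within $\sqrt R+\tau$ of $\sqrt{N'}$ with probability at least $1-2e^{-\tau^2/2}$ \cite[Theorem II.13]{DS}. Take $R=r(q+1)\le N/16$ and $\tau=\sqrt N/4$. With probability at least $1-6q^3e^{-N/32}\ge1-e^{-q}$, the singular values of all the $\Omega^{(\xi)}$ lie in $[\sqrt N/2,2\sqrt N]$.

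Assume this event, and let $v=\sum_{m\le q}D^m\Omega c_m$ be a unit vector. Then $v^{(\xi)}=\Omega^{(\xi)}\mathbf p(\xi)$, where $\mathbf p(x)=\sum_mx^mc_m$. Choose $\xi_0$ with $\|v^{(\xi_0)}\|\ge|\Sigma|^{-1/2}$, and set
\[
p(x)=\frac{\sqrt N}2\,\frac{\mathbf p(\xi_0)^T\mathbf p(x)}{\|\mathbf p(\xi_0)\|}.
\]
Then $|p(\xi)|\le\|v^{(\xi)}\|$ for all $\xi\in\Sigma$, and $|p(\xi_0)|\ge\frac14|\Sigma|^{-1/2}\ge2q^{-2}$.

By the equality in law, with probability at least $1-e^{-q}$ every unit vector $v\in U^T\cV_{q+1}$ admits such a polynomial. Take $v\in U^T\cT$. By \eqref{eq AM}, $\|v^{(\xi)}\|\le d_{0,k}(\cT)$ whenever $(0,k)$ is enveloping and $\xi\le\la_{k+1}$. In view of \eqref{eq markov}, $\Phi=\frac12\,p\circ\zeta$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo lower}]
\emph{The matrix.} Let
\[
L=\min\big\{\lfloor\tfrac14\log_2q\rfloor,\ \lfloor(10s)^{-2}\rfloor\big\}\ge1,\qquad g=\frac1{10\sqrt L}\ge s,
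\]
where the second entry of the minimum is omitted if $s=0$. Put $\kappa=C_0[s^{3/2}+(\log q)^{-3/4}]$. Since $L\sqrt g=L^{3/4}/\sqrt{10}$, we can fix the absolute constant $C_0$ so that
\begin{equation}\label{eq kappa}
\kappa L\sqrt g\ge80\pi .
\end{equation}
For $1\le\ell\le L$, we now let $t_\ell=4^{-\ell}\ge q^{-1/2}$ and $G_\ell=((1-g)t_\ell,t_\ell)$. Apply Lemma \ref{lem reduction} to the $L+1$ components of $E=[0,\pi]\setminus\bigcup_\ell G_\ell$. Then $\la_h=1$, and each $G_\ell$ gives an enveloping pair $(0,k)$ with $\la_k=\zeta((1-g)t_\ell)$ and $\la_{k+1}=\zeta(t_\ell)$. For this pair,
\[
\gamma_{0,k}\ge\la_k-\la_{k+1}=\frac12\int_{G_\ell}\sin\tau\,d\tau\ge\frac{gt_\ell^2}4
\qquad\text{and}\qquad\la_h-\la_{k+1}\le\frac{t_\ell^2}4,
\]
so $s_k\ge g\ge s$.

Suppose that the event in Lemma \ref{lem reduction} occurs and that the asserted inequality fails for all these $L$ pairs. We derive a contradiction. The function $u=q^{-1}\log(|\Phi|/q^{\log q})$ satisfies
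\begin{equation}\label{eq u}
u\le0\ \text{ on }E,\qquad u\le-\tfrac12\kappa\sqrt g\,t_\ell\ \text{ on }E\cap[t_\ell,\pi],\qquad u(t^*)\ge-\frac{2\log^2q}q
\end{equation}
for some $t^*\in E$. By \eqref{eq kappa}, $\frac12\kappa\sqrt g\,t_L\ge q^{-1/2}/L$. Hence $t^*<t_L$ for large $q$.

\emph{The size of $u$ inside the gaps.} Let $\cG$ be the family of all intervals $\pm G_\ell+2\pi m$ with $m\in\mathbb Z$, and put $d_G=\dist(0,G)$. Define
\[
\Gamma=\max_\ell\ \max_{\overline{G_\ell}}\ \frac{\max\{u,0\}}{|G_\ell|}<\infty .
\]
Then $u\le\Gamma|G|$ on each $G\in\cG$, and $u\le0$ on the rest of $\R$. We have $d_G\ge0.9\,t_\ell$ when $m=0$ and $d_G\ge6|m|$ otherwise, so $\sum_{G\in\cG}|G|^2/d_G^2\le3Lg^2=0.03$. Call $G$ \emph{far} from $z$ if $\dist(z,G)\ge d_G/3$. The total contribution of the far intervals to the right-hand side of \eqref{eq poisson} is at most
\begin{equation}\label{eq far}
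\frac{9\,\Gamma\,|\im z|}\pi\sum_{G\in\cG}\frac{|G|^2}{d_G^2}\le\frac{\Gamma\,|\im z|}{10}.
\end{equation}
We claim that $\Gamma\le5$. Suppose that $\Gamma>0$, and let it be attained at $t'\in\overline{G_\ell}$. If $|z-t'|=2|G_\ell|$, then $0.7\,t_\ell\le\operatorname{Re}z\le1.2\,t_\ell$, so every interval of $\cG$ other than $G_\ell$ is far from $z$. For $\tau\in G_\ell$ we have $|z-\tau|\ge\max\{|G_\ell|,|\im z|\}$, so $G_\ell$ contributes at most $\Gamma|G_\ell|/\pi$ to \eqref{eq poisson}. The sub-mean value inequality on this circle now gives
\[
\Gamma\,|G_\ell|=u(t')\le\Big(2+\frac\Gamma\pi+\frac\Gamma5\Big)|G_\ell|,
\]
which proves the claim.

\emph{Adding up the scales.} Let $z$ be nonreal with $|z|=2t_L$. Every interval of $\cG$ is far from $z$. Each interval $[t_\ell,2t_\ell]$ is contained in $E$, and $|z-\tau|\le4t_\ell$ on it. Combining \eqref{eq poisson}, \eqref{eq u}, \eqref{eq far} and \eqref{eq kappa}, we obtain
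\[
u(z)\le|\im z|\Big(1+\frac12-\frac{\kappa L\sqrt g}{32\pi}\Big)\le-|\im z| .
\]
By \eqref{eq harnack}, $u(t^*)\le-t_L/3\le-q^{-1/2}/3$. For large $q$ this contradicts \eqref{eq u}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo lower2}]
Apply Lemma \ref{lem reduction} to the intervals $E_a=[\pi(a-1)/q,\pi a/q]$, $1\le a\le q$, and put $\kappa=(\pi+\varepsilon)/\log q$. For $a\ge2$ there is an enveloping pair $(0,k)$ with $\la_{k+1}=\max\zeta(E_a)$. It satisfies $\sqrt{\rho_{0,k}}\ge\sin(t/2)-\pi/(2q)$ for all $t\in E_a$.

Suppose that the event in the lemma occurs and that the asserted inequality fails for all these pairs. Recall that $|\Phi|\le1$ on $E_1$. For large $q$ we have $e^{\kappa\pi/2}\le2$, so $u=q^{-1}\log\big(|\Phi|/(2q^{\log q})\big)$ satisfies
\[
u(t)\le-\kappa\,|\sin(t/2)|\ \text{ for }t\in\R,\qquad u(t^*)\ge-\frac{2\log^2q}q\ \text{ for some }t^*\in[0,\pi].
\]
Since $\sin(t^*/2)\ge t^*/\pi$, these bounds force $t^*\le R:=2q^{-1}\log^3q$. For nonreal $z$ with $|z|=2R$, \eqref{eq poisson} gives
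\[
\frac{u(z)}{|\im z|}\le1-\frac{2\kappa}\pi\int_0^1\frac{\sin(\tau/2)}{(\tau+2R)^2}\,d\tau
=1-\frac\kappa\pi\Big(\log\frac1R+O(1)\Big)=-\frac\varepsilon\pi+o(1).
\]
For large $q$ this is at most $-\varepsilon/4$, and \eqref{eq harnack} yields $u(t^*)\le-\varepsilon R/12$. This contradicts $u(t^*)\ge-R/\log q$ once $\log q>12/\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} Z. Allen-Zhu and Y. Li, LazySVD: even faster SVD decomposition yet without agonizing pain, arXiv:1607.03463 (2016).

\bibitem{An} V. V. Andrievskii, The highest smoothness of the Green function implies the highest density of a set, Ark. Mat. 42 (2004), 217--238.

\bibitem{AM} F. Arrieta Zuccalli and P. Massey, $\Lambda$-admissible subspaces of self-adjoint matrices, arXiv:2602.11976 (2026).

\bibitem{BN} A. Bakshi and S. Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, arXiv:2304.03191 (2023).

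\bibitem{BRS} M. Benzi, M. Rinelli and I. Simunec, Estimation of spectral gaps for sparse symmetric matrices, preprint (2024).

\bibitem{CT} L. Carleson and V. Totik, H\"older continuity of Green's functions, Acta Sci. Math. (Szeged) 70 (2004), 557--608.

\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599 (2023).

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317--366.

\bibitem{DIKM} P. Drineas, I. Ipsen, E.-M. Kontopoulou and M. Magdon-Ismail, Structural convergence results for approximation of dominant subspaces from block Krylov spaces, arXiv:1609.00671 (2016).

\bibitem{IT} K. G. Ivanov and V. Totik, Fast decreasing polynomials, Constr. Approx. 6 (1990), 1--20.

\bibitem{Koosis} P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

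\bibitem{Massey} P. Massey, Dominant subspace and low-rank approximations from block Krylov subspaces without a prescribed gap, arXiv:2107.01990 (2021).

\bibitem{MM} C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, arXiv:1504.05477 (2015).

\bibitem{Saad} Y. Saad, On the rates of convergence of the Lanczos and the block-Lanczos methods, SIAM J. Numer. Anal. 17 (1980), 687--706.

\bibitem{ST} E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.

\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006), 446--476.

\bibitem{Totik} V. Totik, Fast decreasing and orthogonal polynomials, Contemp. Math. 578, Amer. Math. Soc., 2012.

\bibitem{WT} C. Wang and A. Townsend, Beyond singular value gaps in randomized subspace approximation, arXiv:2603.01191 (2026).

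\end{thebibliography}

\end{document}
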